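# Hölder continuity of the Lagrange multiplier for non-local Allen-Cahn variational inequalities on a cube, and the degeneration of its exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lagrange multiplier of the mass constraint for the double obstacle Allen-Cahn model on a cube of any dimension, with interface parameter $\varepsilon\le1$. The existence theory places it in $L^2(0,T)$. We show that for all admissible initial data it is Hölder continuous near every time $t>0$, with exponent $c\min(t,\varepsilon^{3/2})$. The pure phases have the same regularity in measure. When $\min(t,\varepsilon)$ is small, examples with analytic data show that the exponent cannot exceed $C\min(t,\varepsilon)$. The best exponent is therefore of order $t$ for small $t\le\varepsilon^{3/2}$. It is of order $\min(t,\varepsilon)$ among solutions whose multiplier keeps a fixed small distance from its extreme values. For small $\varepsilon$, piecewise polynomial approximations of the multiplier on uniform time grids cannot in general converge in $L^2$ with an order above $\frac12+C\varepsilon$.

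**Key words:** Allen-Cahn variational inequality, mass constraint, Lagrange multiplier, parabolic obstacle problem, frequency function.

**AMS subject classification.** 35K86, 35R35, 35B65, 35B60, 65M15

## 1 Introduction

The Allen-Cahn model with obstacle potential describes two phases by an order parameter $u$ with $|u|\le1$ and the energy

$$E(u)=\int_\Omega\Big(\tfrac\varepsilon2|\nabla u|^2+\tfrac1{2\varepsilon}(1-u^2)\Big)dx ,$$

see [2]. If the mean value $m\in(-1,1)$ of $u$ is prescribed, the $L^2$ gradient flow of $E$ leads to the system

$$\varepsilon^2\partial_tu-\varepsilon^2\Delta u-u+\mu_+-\mu_-=\lambda(t), \tag{1}$$

$$|u|\le1,\qquad \mu_\pm\ge0,\qquad \mu_\pm(u\mp1)=0, \tag{2}$$

$$\int_\Omega u\,dx=m|\Omega|,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0 . \tag{3}$$

Blank, Garcke, Sarbu and Styles [1] proved that (1)-(3) has a unique solution with $\lambda\in L^2(0,T)$, and they based a primal-dual active set method on this formulation. Their parameter $\gamma$ is removed here by rescaling time and the multipliers. Colli and Fukao [4] gave a related existence theory for dynamic boundary conditions.

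The method of [1] computes $\lambda$ in every time step, so it is natural to ask how far the regularity $\lambda\in L^2(0,T)$ can be improved. Boundedness is elementary, because $-\lambda(t)$ is the mean value of $u$ over the inactive set $\{|u(\cdot,t)|<1\}$. Continuity is a question about the free boundary, since $\lambda$ can jump if a region of positive measure reaches an obstacle at a single instant.

In this paper we take $\Omega=(-1,1)^d$ and $\varepsilon\le 1$. We prove that such jumps never occur at positive times, and we estimate the best Hölder exponent $\alpha(t,\varepsilon)$ shared by all multipliers near the time $t$. If $\min(t,\varepsilon)$ is small, then

$$c\min(t,\varepsilon^{3/2})\le\alpha(t,\varepsilon)\le C\min(t,\varepsilon),$$

with constants depending only on $d$ and $m$. The upper bound is the true order among solutions with $|\lambda|\le1-\sigma$ on $[t/2,t]$, for any fixed $\sigma\in(0,1-|m|]$. Thus every multiplier is locally Hölder continuous, but no exponent is valid uniformly in $\varepsilon$ or uniformly in $t>0$.

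To our knowledge, continuity of $\lambda$ was not known. A multiplier of the same type occurs in a model for cell polarization. For that model Logioti, Niethammer, Röger and Velázquez studied continuity at $t=0$ [9], and proved continuity of the free boundary at positive times for monotone axisymmetric data [10].

The work closest to ours in method is that of Engelstein, Kim and Munoz [5]. They consider solutions of $\partial_tw-\Delta w=-\chi_{\{w>0\}}$ which decrease in time. Using a frequency argument, they show that on the whole space the contact set cannot jump unless $w$ is independent of $x$ [5, Theorem 1.3]. They also show that local solutions can jump [5, Example 9.1], so some global argument is needed. Contact of high finite order was found for that problem by Herrero and Velázquez [7]. In our setting there is no monotonicity in time, there are two obstacles, and the right-hand side contains $\lambda$, which at the outset is only bounded and measurable. We also need a quantitative conclusion.

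We use Poon's frequency function [11], which Figalli, Ros-Oton and Serra [6] applied to the parabolic obstacle problem. As in [5], we apply it after subtracting a spatially constant solution. We also use Caffarelli's idea [3] that lower bounds for second derivatives improve near the free boundary.

Section 2 contains basic estimates and the main results. In Section 3 we bound the frequency. In Section 4 we deduce a bound for the measure of the set where $u$ is close to an obstacle without touching it, which gives Hölder continuity. Section 5 contains the examples and their consequence for time discretization.

## 2 The Lagrange multiplier

Throughout we make the following assumption.

$(\mathcal A)$ *$\Omega=(-1,1)^d$ with $d\ge1$, $0<\varepsilon\le1$, and $u_0\in H^1(\Omega)$ satisfies $|u_0|\le1$ and has mean value $m\in(-1,1)$.*

By [1, Theorem 2.1], for every $T>0$ the system (1)-(3) has a unique solution with $u\in L^2(0,T;H^2(\Omega))\cap H^1(\Omega\times(0,T))$, $\mu_\pm\in L^2(\Omega\times(0,T))$ and $\lambda\in L^2(0,T)$. We extend $u$ to a periodic function on $\mathbb R^d$ by even reflections, and we set

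$$\kappa=\varepsilon^{-2},\qquad \mathcal A^\pm(t)=\{x\in\Omega: u(x,t)=\pm1\},\qquad \mathcal I(t)=\{x\in\Omega:|u(x,t)|<1\}.$$

The heat kernel is $G_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$. Positive constants $c,C$ depend only on $d$ and $m$, while $c_*,C_*$ may depend on the other fixed data of an argument. Standard estimates for the heat equation, see [8], are used freely.

**Lemma 2.1** *The function $u$ is continuous on $\mathbb R^d\times(0,\infty)$ and satisfies*

$$\partial_tu-\Delta u=\kappa(u+\lambda)\chi_{\{|u|<1\}} . \tag{4}$$

*Let $\ell(t)=\min(\sqrt t,\varepsilon)$. After changing $\lambda$ on a null set we have, for all $t,s>0$,*

$$\lambda(t)=-\frac1{|\mathcal I(t)|}\int_{\mathcal I(t)}u\,dx=\frac{|\mathcal A^+(t)|-|\mathcal A^-(t)|-m|\Omega|}{|\Omega|-|\mathcal A^+(t)|-|\mathcal A^-(t)|}, \tag{5}$$

$$\|u(t+s)-u(t)\|_\infty\le C\sqrt s/\ell(t)+2\kappa s, \tag{6}$$

$$|\mathcal I(t)|\ge c\,\ell(t),\qquad 1-|\lambda(t)|\ge c\,\ell(t). \tag{7}$$

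*Proof:* The functions $\partial_tu$ and $\Delta u$ vanish a.e. on $\{|u|=1\}$, and $\mu_\pm$ vanish elsewhere. This gives (4), which is preserved by reflection because of the Neumann condition. Integration over $\Omega$ gives $\int_{\mathcal I(t)}(u+\lambda)=0$ for almost all $t$. A function in $H^1(\Omega)$ with mean value $m$ cannot take only the values $\pm1$. Hence $|\mathcal I(t)|>0$, and (5) holds for almost all $t$.

The right-hand side of (4) is therefore bounded by $2\kappa$. Duhamel's formula, started at $t-\ell(t)^2$, gives $\|\nabla u(t)\|_\infty\le C/\ell(t)$. Started at $t$, it then gives (6). In particular $u$ is continuous, and we define $\lambda(t)$ by (5) for every $t>0$.

Let $X=\int_\Omega(1-|u(x,t)|)\,dx$. Since $|\mathcal I(t)|\ge X$ and $1-|\lambda(t)|\ge X/|\Omega|$, it remains to prove $X\ge c\,\ell(t)$. We may assume $X\le(1-|m|)|\Omega|/6$. We have

$$\int_\Omega\max(\pm u,0)=\tfrac12\big((1\pm m)|\Omega|-X\big),\qquad \max(\pm u,0)\le\chi_{\{\pm u>1/2\}}+1-|u| .$$

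So both sets $\{x\in\Omega:\pm u>\frac12\}$ have measure at least $(1-|m|)|\Omega|/4$. The $L^1$ Poincaré inequality for $u-\frac12u|u|$ now yields $c\le\int_\Omega(1-|u|)|\nabla u|\le CX/\ell(t)$. □

We can now state the main results. They are proved in Sections 4 and 5.

**Theorem 2.1** *Let $(\mathcal A)$ hold. Then $\lambda$ is continuous on $(0,\infty)$. Moreover, there is $c=c(d,m)>0$ with the following property. Given $t_*>0$, let*

$$\sigma=1-\max_{[t_*/2,\,t_*]}|\lambda|,\qquad \alpha=c\min(t_*,\varepsilon\sqrt\sigma).$$

*Then there are a neighbourhood $J$ of $t_*$ and a constant $C_*$, which may depend on the solution, such that*

$$|\lambda(t)-\lambda(t')|+\sum_\pm|\mathcal A^\pm(t)\,\triangle\,\mathcal A^\pm(t')|\le C_*|t-t'|^\alpha\qquad\text{for all }t,t'\in J. \tag{8}$$

*The estimate also holds with $\alpha=c\min(t_*,\varepsilon^{3/2})$.*

**Theorem 2.2** *For every $m\in(-1,1)$ there are $\delta_0,C_0>0$ with the following property. Let $d\ge1$, $0<\varepsilon\le1$, $t_*>0$ and $\min(t_*,\varepsilon)\le\delta_0$. Then there is a real analytic $u_0$ satisfying $(\mathcal A)$ and $|u_0|<1$ such that $\lambda=-m$ on $(0,t_*]$ and*

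$$\lambda(t)+m\ge(t-t_*)^{C_0\min(t_*,\varepsilon)}$$

*for all $t>t_*$ sufficiently close to $t_*$.*

Let $\alpha(t,\varepsilon)$ be the supremum of all $\alpha\le1$ such that every multiplier, for the given $d,m,\varepsilon$, is $\alpha$-Hölder continuous near $t$. Define $\alpha_\sigma(t,\varepsilon)$ in the same way, using only solutions with $|\lambda|\le1-\sigma$ on $[t/2,t]$. The two theorems give the following bounds.

**Corollary 2.1** *If $\varepsilon\le1$, $\min(t,\varepsilon)\le\delta_0$ and $0<\sigma\le1-|m|$, then*

$$c\min(t,\varepsilon^{3/2})\le\alpha(t,\varepsilon)\le C_0\min(t,\varepsilon),\qquad c\sqrt\sigma\,\min(t,\varepsilon)\le\alpha_\sigma(t,\varepsilon)\le C_0\min(t,\varepsilon).$$

## 3 Frequency estimates

We first transform (4) into a heat equation between two spatially constant obstacles. Fix $t_1>0$, and for $0\le s<t_1$ set

$$g_+(s)=\kappa\int_0^se^{\kappa r}\big(1+\lambda(t_1-r)\big)dr,\qquad g_-(s)=2+\kappa\int_0^se^{\kappa r}\big(1-\lambda(t_1-r)\big)dr,$$

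$$v(x,s)=e^{\kappa s}\big(1-u(x,t_1-s)\big)-g_+(s). \tag{9}$$

The variable $s$ runs backwards, so that $s=0$ is the final time. We write $P=-\partial_s-\Delta$ and call $w$ caloric, subcaloric or supercaloric if $Pw=0$, $Pw\le0$ or $Pw\ge0$, respectively. Since $g_++g_-=2e^{\kappa s}$, equation (4) becomes

$$-g_+\le v\le g_-,\qquad Pv=g_+'\chi_{\{v=-g_+\}}-g_-'\chi_{\{v=g_-\}} . \tag{10}$$

The two contact sets correspond to $u=1$ and $u=-1$, respectively. We have $vPv\le0$, and $|v|$ is subcaloric by Kato's inequality.

For $x_0\in\overline\Omega$ we define

$$H(s)=\int_{\mathbb R^d}v(x,s)^2G_s(x-x_0)\,dx,\qquad D(s)=s\int_{\mathbb R^d}|\nabla v(x,s)|^2G_s(x-x_0)\,dx,$$

$$N=\frac DH,\qquad q(s)=s\max\Big(\frac{g_+'}{g_+},\frac{g_-'}{g_-}\Big).$$

The integral $\int_\Omega v^2$ is nondecreasing in $s$, since its derivative is $2\int_\Omega(|\nabla v|^2-vPv)$. At $s=0$ it is at least $(1-m)^2|\Omega|$, by the mass constraint. Together with $|v|\le2e^{\kappa s}$ this gives

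$$c\,s^{-d/2}e^{-d/s}\le H(s)\le4e^{2\kappa s}. \tag{11}$$

The next lemma needs no continuity of $\lambda$.

**Lemma 3.1** *For almost all $s\in(0,t_1)$,*

$$2N\le sH'/H\le2N+2q . \tag{12}$$

*If $s_1<t_1$ and $q\le Q$ a.e. on $(0,s_1)$ for a constant $Q$, then $\max(N,Q)$ is nondecreasing on $(0,s_1]$.*

*Proof:* Let $V(y,s)=v(x_0+\sqrt s\,y,s)$. We work in $L^2(G_1dy)$, where $L=-\Delta+\frac12y\cdot\nabla$ is self-adjoint and nonnegative. Then $H=\|V\|^2$ and $D=(LV,V)$. By periodicity, $V$ is locally $H^1$ in $s$ with values in $L^2(G_1dy)$, and locally $L^2$ in $s$ with values in the domain of $L$. Hence $H$ and $D$ are locally absolutely continuous and the chain rule applies.

Let $\Gamma=\{V=-g_+\}\cup\{V=g_-\}$. By (10),

$$s\partial_sV=LV+\tilde qV,\qquad\text{where } 0\le\tilde q\le q\chi_\Gamma .$$

The obstacles do not depend on $y$, so $LV=0$ a.e. on $\Gamma$. Therefore

$$sH'=2D+2(\tilde qV,V),\qquad sD'=2\|LV\|^2 .$$

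The first identity gives (12). Since $LV-NV=-NV$ on $\Gamma$, the two identities together give

$$sN'=\frac2H\Big(\|LV-NV\|^2-N(\tilde qV,V)\Big)\ge\frac{2N(N-q)}H\,\|V\chi_\Gamma\|^2 .$$

Thus $N'\ge0$ a.e. on $\{s<s_1: N(s)>Q\}$. □

**Lemma 3.2** *Let $0<S\le1$, $2S<t_1$, and $|\lambda|\le1-\sigma$ on $(t_1-2S,t_1)$ with $\sigma>0$. Then for all $x_0\in\overline\Omega$,*

$$\frac{sH'}{H}\le K:=C\Big(\frac1S+\frac{1+\kappa S}\sigma\Big)\qquad\text{a.e. on }(0,S).$$

*Proof:* On $(0,2S)$ we have $g_\pm'\le2\kappa e^{\kappa s}$ and $g_\pm\ge\sigma(e^{\kappa s}-1)$. Hence $q\le2(1+\kappa s)/\sigma$. By (12) and (11) there is $s_0\in(S,2S)$ with

$$2N(s_0)\log2\le\log\frac{H(2S)}{H(S)}\le C\Big(\frac1S+\kappa S\Big).$$

Now apply Lemma 3.1 with $s_1=s_0$ and $Q=2(1+2\kappa S)/\sigma$. □

## 4 Regularity theory

The aim of this section is to bound the measure of the layer $\{0<1-u(\cdot,t_1)<\delta\}$ by a power of $\delta$. We show that at every scale the layer can be covered by cubes as if its dimension were at most $d-\theta$. The main point is that $\theta$ does not depend on $K$.

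### 4.1 Notation and two auxiliary results

Let $W=[-\frac12,\frac12]^d$ and $B=B_{\sqrt d}(0)$. We call a subset of $W$ *$\theta$-thin* if it is covered by finitely many closed dyadic subcubes of $W$, all different from $W$, whose side lengths satisfy $\sum_i r_i^{d-\theta}\le1$. This property persists when $\theta$ is decreased.

For $p,\Lambda\ge1$ let $\mathcal S(p,\Lambda)$ be the class of continuous functions $v$ on $\mathbb R^d\times[0,1]$ with the following properties.

* (S1) $|v|\le1$ on $B\times[0,1]$, and $|v(y,s)|\le e^{|y|^2}$ everywhere.
* (S2) $\int v(\cdot,s)^2G_s\ge(s/2)^p$ for $0<s\le1$.
* (S3) There are $f>0$ and a Lipschitz function $g$ with $g(0)=0$ and $f\le g'\le\Lambda f$, such that $v\ge-g$ and $Pv=g'\chi_{\{v=-g\}}$ in $B\times(0,1)$.

We call $f$ the *speed* of $v$, and we set $Y_\eta(v)=\{y\in W:0<v(y,0)<\eta\}$.

The first lemma is a form of the usual nondegeneracy argument for obstacle problems.

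**Lemma 4.1** *Let $v$ be continuous on $\overline{B_R(y)}\times[0,s]$, and let $g$ be Lipschitz with $g(0)=0$ and $g'\ge f>0$. Assume that $v\ge-g$ and that $v$ is caloric where $v>-g$. If $0<b\le fs$ and*

$$v\le-b\ \text{ on }B_R(y)\times\{s\},\qquad v\le b\Big(\frac{R^2}{2ds}-1\Big)\ \text{ on }\partial B_R(y)\times[0,s],$$

*then $v(y,0)=0$.*

*Proof:* The function $\Phi(x,s')=\frac bs\big(\frac{|x-y|^2}{2d}-s'\big)$ is caloric and dominates $v$ on the parabolic boundary. Since $\Phi\ge-g$, the function $v$ is caloric on $\{v>\Phi\}$. By the maximum principle this set is empty. Hence $0\le v(y,0)\le\Phi(y,0)=0$. □

**Lemma 4.2** *Suppose that $0<r\le1$ and that $v_n\in\mathcal S(p,\Lambda)$ converge pointwise on $B_r\times(0,r^2)$ to a caloric function $v$. Then $v$ extends smoothly to $s=0$, and $v(\cdot,0)$ is real analytic and not identically zero in $B_r$.*

*Proof:* The interior estimates for bounded caloric functions hold up to the final time. They give the extension and the analyticity. If $v(\cdot,0)=0$, then the equation shows that all derivatives of $v$ vanish at $s=0$. Thus $|v|\le C_*s^p$ on $B_{r/2}$ for small $s$. Passing to the limit in (S2) with the help of (S1), we obtain

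$$(s/2)^p\le C_*s^{2p}+\int_{|y|>r/2}e^{2|y|^2}G_s(y)\,dy .$$

This is false for small $s$. □

### 4.2 Covering the layer

**Lemma 4.3** *Let $p,\Lambda\ge1$. There are $\eta>0$ and $\theta\in(0,\frac12]$, depending only on $d,p,\Lambda$, such that the following holds for all $v\in\mathcal S(p,\Lambda)$.*

*i) If the speed of $v$ is at least $1/\eta$, then $Y_\eta(v)$ is $\frac12$-thin.*

*ii) For every speed, $Y_\eta(v)$ is $\theta$-thin.*

*Proof: Step 1. Sequences with diverging speed.* Let $v_n\in\mathcal S(p,\Lambda)$ have speeds $f_n\to\infty$, and put $s_n=2/f_n$. By (S1) there is no contact in $B$ for $s>s_n/2$, so $v_n$ is caloric there. By interior estimates, a subsequence converges on $B\times(0,1)$ to a caloric function $v$, and $v_n(\cdot,s_n)\to v(\cdot,0)$ locally uniformly in $B$. The function $v(\cdot,0)$ is analytic in $B$, and by Lemma 4.2 it is not identically zero. Its zero set $Z$ therefore has Hausdorff dimension at most $d-1$.

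Let $y_0\in W\setminus Z$. There are $R>0$ and $b\in(0,1]$ such that $B_{2R}(y_0)\Subset B$ and one of the following holds for all large $n$.

* $v_n(\cdot,s_n)\le-b$ on $B_{2R}(y_0)$. Since $v_n\le1$ and $s_n\to0$, Lemma 4.1 gives $v_n(\cdot,0)=0$ on $B_R(y_0)$ for large $n$.
* $v_n(\cdot,s_n)\ge b$ on $B_{2R}(y_0)$. For $y\in B_R(y_0)$ we compare the supercaloric function $v_n\ge-1$ on $B_R(y)\times(0,s_n)$ with the caloric function $b-2R^{-2}\big(|x-y|^2+2d(s_n-s)\big)$. This gives $v_n(y,0)\ge b-4ds_n/R^2\ge b/2$ for large $n$.

Consequently,

$$\text{every compact subset of }W\setminus Z\text{ is disjoint from }Y_{1/n}(v_n)\text{ for large }n. \tag{13}$$

*Step 2. Proof of i).* If i) fails for every $\eta$, there are $v_n$ with $f_n\ge n$ such that $Y_{1/n}(v_n)$ is not $\frac12$-thin. We apply Step 1. The compact set $Z\cap W$ is covered by finitely many open balls for which $\sum(\text{radius})^{d-1/2}$ is as small as we please. By (13) these balls cover $Y_{1/n}(v_n)$ for large $n$. The intersection of each ball with $W$ is covered by at most $2^d$ dyadic cubes of comparable size. So $Y_{1/n}(v_n)$ is $\frac12$-thin, a contradiction.

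*Step 3. Reduction of ii).* It suffices to find $\eta$ such that $W$ always contains a ball of radius $\eta$ disjoint from $Y_\eta(v)$. Indeed, such a ball contains a dyadic cube of some generation $j=j(d,\eta)\ge1$. The other cubes of this generation cover $Y_\eta(v)$, and $(2^{jd}-1)2^{-j(d-\theta)}\le1$ for small $\theta>0$.

Suppose, then, that there are $v_n\in\mathcal S(p,\Lambda)$ such that

$$Y_{1/n}(v_n)\text{ meets every ball of radius }1/n\text{ contained in }W. \tag{14}$$

Along a subsequence the speeds converge to some $f\in[0,\infty]$. By (13), $f$ is finite. Hence the $Pv_n$ are uniformly bounded, and the $v_n$ are locally bounded in $W^{2,1}_k$, up to $s=0$, for every $k<\infty$. Along a further subsequence, $v_n\to v$ locally uniformly on $B\times[0,1)$ and $g_n\to g$ uniformly. By (14), $v(\cdot,0)=0$ on $W$.

If $f=0$, then $v$ is caloric, contrary to Lemma 4.2. So $f>0$, and

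$$fs\le g(s)\le\Lambda fs,\qquad v\ge-g,\qquad 0\le Pv\le\Lambda f,\qquad Pv=0\ \text{ on }\{v>-g\}.$$

We shall show that $v$ is again caloric near the origin.

*Step 4. Lower bounds for second derivatives.* For a unit vector $e$ and a small $h>0$ let

$$\delta^2_{e,h}v=h^{-2}\big(v(y+he,s)+v(y-he,s)-2v(y,s)\big),\qquad \omega_{e,h}=\max(-\delta^2_{e,h}v,0).$$

Where $\omega_{e,h}>0$ we have $v(y,s)>-g(s)$, and hence $P\delta^2_{e,h}v\ge0$. Thus $\omega_{e,h}$ is subcaloric. Its local $L^2$ norm is controlled by that of $D^2v$. By the local maximum principle it is bounded on $B_{1/4}\times(0,\frac14)$, uniformly in $e$ and $h$.

For $r\le\frac14$ there is therefore a least number $\beta(r)\ge0$ with $D^2v\ge-\beta(r)\,\mathrm{Id}$ a.e. in $Q_r:=B_r\times(0,r^2)$. Since $\partial_sv\le-\Delta v$ and $v(\cdot,0)=0$ on $W$, we get

$$-\Lambda fs\le v(y,s)\le d\,\beta(r)\,s\qquad\text{in }Q_r . \tag{15}$$

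We claim that $\beta_0:=\lim_{r\to0}\beta(r)=0$. Assume that $\beta_0>0$. Then there are points $(y_j,s_j)\to(0,0)$ with $s_j>0$, unit vectors $e_j\to e$, and steps $h_j=o(\sqrt{s_j})$ such that $\omega_{e_j,h_j}(y_j,s_j)\to\beta_0$. Set

$$\hat v_j(y,s)=s_j^{-1}v(y_j+\sqrt{s_j}\,y,s_js),\qquad \hat\omega_j(y,s)=\omega_{e_j,h_j}(y_j+\sqrt{s_j}\,y,s_js).$$

Choose $r_j\to0$ with $r_j\ge2|y_j|$ and $r_j/\sqrt{s_j}\to\infty$. The functions $\beta(r_j)-\hat\omega_j$ are nonnegative and supercaloric on cylinders which exhaust $\mathbb R^d\times(0,\infty)$, and they tend to zero at the point $(0,1)$. Comparison with the Dirichlet heat kernel of a large ball shows that they tend to zero in $L^1_{loc}(\mathbb R^d\times(2,3))$. Since $\beta_0>0$, the corresponding second difference quotients of $\hat v_j$ converge there to $-\beta_0$, locally in measure.

By (15) and the bound for $Pv$, the $\hat v_j$ are locally bounded in $W^{2,1}_2$. The difference quotients are thus locally bounded in $L^2$, and so they converge in $L^1_{loc}$. A limit $\hat v$ of the $\hat v_j$ then satisfies $\partial_{ee}\hat v=-\beta_0$ on $\mathbb R^d\times(2,3)$. But $\hat v$ is bounded on this set by (15). This contradiction proves the claim.

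*Step 5. No contact near the origin.* Fix $r$ with $\beta:=\beta(r)\le f/(51d)$. Suppose that $v(y,s)=-g(s)$ at a point with $0<s<r^2$ and $B_{4R}(y)\Subset B_r$, where $R=2\sqrt{ds}$. For $|z-y|\le2R$, the bound $D^2v\ge-\beta\,\mathrm{Id}$ and (15) give

$$v(z,s)\le\tfrac12v(y,s)+\tfrac12v(2z-y,s)+\tfrac\beta2|z-y|^2\le-\tfrac12fs+\tfrac{17}2d\beta s\le-\tfrac13fs .$$

Moreover, $v\le fs/51$ on $B_{2R}(y)\times[0,s]$. By uniform convergence, for large $n$ Lemma 4.1 applies to $v_n$ with $b=fs/4$ at every centre in $B_R(y)$. Hence $v_n(\cdot,0)=0$ on $B_R(y)$, contrary to (14).

Thus $v$ is caloric in $Q_{r'}$ for some $r'>0$. Since $v(\cdot,0)=0$ on $W$, this contradicts Lemma 4.2. □

### 4.3 Hölder continuity

We return to the function $v$ defined in (9).

**Lemma 4.4** *Let $J\subset(0,\infty)$ be a compact interval. Suppose that there are $K\ge1$, $\Lambda\ge2$, $f_0>0$ and $s_1\in(0,\min J)$ such that, for all $t_1\in J$ and $x_0\in\overline\Omega$,*

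$$sH'/H\le K\quad\text{and}\quad f_0\le g_+'\le\Lambda f_0\qquad\text{a.e. on }(0,s_1). \tag{16}$$

*Then, with $\theta=\theta(d,\Lambda)>0$,*

$$\big|\{x\in\Omega:0<1-u(x,t_1)<\delta\}\big|\le C_*\delta^{\theta/K}\qquad\text{for all }t_1\in J,\ \delta>0 .$$

*Proof:* Denote the set by $Y$. We may assume $\delta\le1$. All constants below are independent of $t_1$, $x_0$ and $\delta$. We decrease $s_1$ so that $\kappa s_1e^{\kappa s_1}\le1$. Then $sg_-'/g_-\le1$, and hence $q\le\Lambda$, on $(0,s_1)$. By (11), $c_*\le H(s_1)\le C_*$.

Let $r_0$ be a small dyadic number with $2r_0^2\le s_1$. Consider a cube $x_0+rW\subset\overline\Omega$ with $r\le r_0$ which meets $Y$. It contains a point where $u(\cdot,t_1)>0$. By uniform continuity, $u>-1$ on $(x_0+rB)\times[t_1-r^2,t_1]$ if $r_0$ is small.

Put $h=H(2r^2)^{1/2}$. Since $|v|$ is subcaloric, the Cauchy-Schwarz inequality gives, for $0\le s\le1$,

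$$|v(x_0+ry,r^2s)|\le h\Big(\int\frac{G_{2-s}(y-z)^2}{G_2(z)}\,dz\Big)^{1/2}\le Ch\,e^{|y|^2},$$

with $C$ depending only on $d$. For a suitable $C_d\ge1$ the function

$$\tilde v(y,s)=\frac{v(x_0+ry,r^2s)}{C_d\,h}$$

therefore satisfies (S1). It satisfies (S3) with speed $f=f_0r^2/(C_dh)$. If $sH'/H\le k$ on $(0,2r^2)$, it satisfies (S2) with $p=k+p_d$, where $p_d=2\log_2C_d$. We distinguish two cases.

*Case 1: $N(2r^2)\le\Lambda$.* By Lemma 3.1, $sH'/H\le4\Lambda$ on $(0,2r^2)$. Hence $\tilde v\in\mathcal S(4\Lambda+p_d,\Lambda)$. By Lemma 4.3 ii), $Y_\eta(\tilde v)$ is $\theta$-thin, where $\eta$ and $\theta\le\frac12$ depend only on $d$ and $\Lambda$.

*Case 2: $N(2r^2)>\Lambda$.* By Lemma 3.1, $N>2$ on $[2r^2,s_1]$. Then (12) gives $h\le C_*r^4$, so that $f\ge c_*r^{-2}$. By (16), $\tilde v\in\mathcal S(K+p_d,\Lambda)$. If $r_0$ is small enough, Lemma 4.3 i) shows that $Y_\eta(\tilde v)$ is $\frac12$-thin, where $\eta$ depends only on $d$, $K$ and $\Lambda$.

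Take the smaller of the two values of $\eta$. In both cases $Y_\eta(\tilde v)$ is $\theta$-thin, with the $\theta$ of Case 1. By (16) we have $h\ge c_*r^K$. Therefore

$$Y\cap(x_0+rW)\subset x_0+rY_\eta(\tilde v)\qquad\text{if }r\ge r_\delta:=C_*\delta^{1/K}.$$

Now tile $\overline\Omega$ by cubes of side $r_0$. We repeatedly discard the cubes which do not meet $Y$, and replace each remaining cube of side at least $r_\delta$ by the subcubes just obtained. The sum $\sum_ir_i^{d-\theta}$ does not increase, and side lengths are at least halved in each replacement. After finitely many steps $Y$ is covered by cubes of side less than $r_\delta$. Hence

$$|Y|\le\sum_ir_i^d\le r_\delta^\theta\sum_ir_i^{d-\theta}\le|\Omega|\,(r_\delta/r_0)^\theta . \qquad\square$$

*Proof of Theorem 2.1:* Suppose that (16) holds on $J$, both for $u$ and for the solution $-u$, which has multiplier $-\lambda$ and mean value $-m$. If $t,t'\in J$ and $\delta>\|u(t)-u(t')\|_\infty$, then

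$$\mathcal A^\pm(t)\setminus\mathcal A^\pm(t')\subset\{0<1\mp u(\cdot,t')<\delta\}.$$

Lemma 4.4 and (6) therefore bound the symmetric differences in (8), with $\alpha=\theta(d,\Lambda)/(2K)$. The bound for $\lambda$ follows from (5) and (7). We use this observation twice.

First let $J$ be any compact interval in $(0,\infty)$. By (7) and Lemma 3.2, (16) holds for some $K$ and $\Lambda$. Hence $\lambda$ is continuous on $(0,\infty)$.

Now fix $t_*$, let $\sigma$ be as in the theorem, and put $S=\min(t_*/8,\varepsilon\sqrt\sigma)$. If $J$ is a small interval around $t_*$, continuity gives $|\lambda|\le1-\sigma/2$ on $(t_1-2S,t_1)$ for all $t_1\in J$. We have $\kappa S/\sigma\le1/S$, and (7) gives $\sigma\ge c\min(\sqrt{t_*},\varepsilon)\ge cS$. So Lemma 3.2 provides $K\le C/S$. By continuity again, the second condition in (16) holds with $\Lambda=2$ and $f_0=\frac23\kappa(1+\lambda(t_*))$, once $J$ and $s_1$ are small. The same reasoning applies to $-u$. Thus (8) holds with the exponent $\theta(d,2)/(2K)\ge cS$.

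Finally, if $t_*\ge\varepsilon^2$, then $\varepsilon\sqrt\sigma\ge c\,\varepsilon^{3/2}$. If $t_*<\varepsilon^2$, then $\varepsilon\sqrt\sigma\ge c\,t_*^{3/4}\ge c\,t_*$. This proves the last assertion. □

## 5 Examples with small Hölder exponent

We construct solutions which stay strictly between the obstacles for $t<t_*$ and touch the upper obstacle to high order at $t_*$. Before this time the problem is linear, so it can be solved backwards from a suitable profile.

### 5.1 Contact of high order

**Lemma 5.1** *There are $\delta_0,c_0>0$, depending only on $m$, with the following property. If $\varepsilon\le1$ and $\min(t_*,\varepsilon)\le\delta_0$, there are an integer $n\ge\max\big(3,c_0/\min(t_*,\varepsilon)\big)$ and a smooth function $w$ on $\mathbb R\times[0,t_*]$ such that*

$$\partial_sw=-\partial_x^2w-\kappa\big(w-(1-m)\big), \tag{17}$$

$$0\le w<2,\qquad w>0\ \text{ for }s>0,\qquad w(x,0)=O(x^{2n})\ \text{ as }x\to0 .$$

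*For each $s$, the function $w(\cdot,s)$ is real analytic, even and $2$-periodic, with mean value $1-m$.*

*Proof:* Let $y(x)=\sin^2(\pi x/2)$. A polynomial of degree $k$ in $y$ belongs to $T_k=\mathrm{span}\{\cos(j\pi x):0\le j\le k\}$. We use Bernstein's inequality $\|\psi''\|_\infty\le(\pi k)^2\|\psi\|_\infty$ for $\psi\in T_k$.

*Case 1: $\varepsilon\le t_*$.* For positive integers $M,n$ and $k=Mn$, let

$$\varphi(y)=\sum_{j=n}^k\binom kjy^j(1-y)^{k-j}.$$

This is the tail of a binomial distribution. So $0\le\varphi\le1$ on $[0,1]$ and $\varphi=O(y^n)$, and Chebyshev's inequality gives $1-\varphi(y)\le\min(1,4/(My))$. We can therefore fix $M=M(m)$ such that the mean value $\bar\varphi$ of $\varphi(y(x))$ exceeds $(1-m)/2$ for all $n$. Let $n$ be the largest integer with

$$(\pi k)^2\le\tfrac12\kappa(1-|m|).$$

For small $\varepsilon$ we have $n\ge\max(3,c_0/\varepsilon)$. We solve (17) as a linear ordinary differential equation in $T_k$, with $w(x,0)=(1-m)\varphi(y(x))/\bar\varphi\in[0,2)$. The mean value remains $1-m$.

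As long as $0\le w\le2$, Bernstein's inequality for $w-1$ gives $|\partial_x^2w|\le(\pi k)^2$. Hence $\partial_sw>0$ wherever $w=0$, and $\partial_sw<0$ wherever $w=2$. It follows that $0<w<2$ for small $s>0$, and that there is no first later time at which this fails.

*Case 2: $t_*<\varepsilon$.* Let $a=(1+m)/4$, and let $\chi$ be the $2$-periodic function equal to $0$ on $(-a,a)$ and to $1$ on $[a,2-a]$. Using the one-dimensional heat kernel, set $z(\cdot,s)=G_{2t_*-s}*\chi$ for $0\le s\le t_*$. Then $\partial_sz=-\partial_x^2z$, $0\le z\le1$, and $z$ has mean value $1-a$. We shall remove the first Taylor coefficients of $z(\cdot,0)$ by an exponentially small correction.

The function $z(\cdot,0)$ is entire, even and $2$-periodic, so $z(x,0)=F(y(x))$ with $F$ entire. For complex $|x|\le a/4$ and real $|\xi|\ge a$ we have $\mathrm{Re}\,\big((x-\xi)^2\big)\ge\xi^2/2$. Hence

$$|z(x,0)|\le\vartheta:=2e^{-a^2/(16t_*)}\qquad\text{for complex }|x|\le a/4 .$$

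By the open mapping theorem, $|F|\le\vartheta$ on a complex disc $|y|\le r$ with $r=r(a)\in(0,1]$. Let $F_n$ be the Taylor polynomial of $F$ of degree $n-1$ at $0$, and put

$$\Pi(y)=2\vartheta(2y/r)^n-F_n(y).$$

Cauchy's estimates give $|F-F_n|\le2\vartheta(y/r)^n$ on $[0,r/2]$ and $|F_n|\le2\vartheta(2y/r)^n$ on $[r/2,1]$. Since $F\ge0$ on $[0,1]$, we obtain

$$F+\Pi\ge0\quad\text{and}\quad|\Pi|\le4\vartheta(2/r)^n\quad\text{on }[0,1],\qquad F+\Pi=O(y^n).$$

Let $\rho(\cdot,s)\in T_n$ solve $\partial_s\rho=-\partial_x^2\rho$ with $\rho(x,0)=\Pi(y(x))$. Choose $c_1>0$ with $c_1\log(2/r)+\pi^2c_1^2<a^2/80$, and let $n=\lfloor c_1/t_*\rfloor$. For small $t_*$, Bernstein's inequality gives, on $\mathbb R\times[0,t_*]$,

$$|\rho|+|\partial_s\rho|\le4(1+\pi^2n^2)\,e^{\pi^2n^2t_*}\,\vartheta\,(2/r)^n\le e^{-a^2/(20t_*)} . \tag{18}$$

Let $A$ be the constant for which $A(z+\rho)$ has mean value $1-m$, and define

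$$w=(1-e^{-\kappa s})(1-m)+e^{-\kappa s}A(z+\rho).$$

Then (17) holds, $w(\cdot,0)\ge0$ and $w(x,0)=O(x^{2n})$. As $t_*\to0$ we have $A\to(1-m)/(1-a)<2$, so $w<2$ for small $t_*$.

It remains to prove positivity. If $3a/4\le|x|\le1$, then $\chi=1$ on an interval of length $a/12$ within distance $a/3$ of $x$. By (18), for small $t_*$,

$$z(x,s)\ge\tfrac a{12}(8\pi t_*)^{-1/2}e^{-a^2/(36t_*)}>|\rho(x,s)| ,$$

so $w(x,s)>0$. On $|x|\le3a/4$, both $\partial_sz$ and $\partial_s\rho$ tend to zero uniformly as $t_*\to0$. Since $z+\rho\ge0$ at $s=0$, we get $A(z+\rho)\ge-(1-m)s/2$ there. As $\kappa\ge1$, it follows that $e^{\kappa s}w\ge(1-m)(e^{\kappa s}-1-s/2)>0$ for $s>0$. □

*Proof of Theorem 2.2:* Let $u_0(x)=1-w(x_1,t_*)$. By (17), the function $1-w(x_1,t_*-t)$ solves (1)-(3) on $[0,t_*]$ with $\lambda=-m$ and $\mu_\pm=0$. By uniqueness it coincides there with the solution $u$. Since $w<2$, continuity gives $u>-1$ up to a time slightly larger than $t_*$.

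Let $s>0$ be small, and define $v$ by (9) with $t_1=t_*+s$. By (7), $g_+'\ge f$ on $(0,s)$, with $f>0$ independent of $s$. Put $R=c_*s^{1/(2n)}$, where $c_*$ is so small that $e^{\kappa s}w(x_1,0)\le fs/2$ for $|x_1|\le2R$. In this slab,

$$v(x,s)=e^{\kappa s}w(x_1,0)-g_+(s)\le-b,\qquad b:=fs/2 .$$

In the same slab, (6) gives $v(x,s')\le C_*\sqrt s$ for $0\le s'\le s$. Since $n\ge3$, we have for small $s$

$$b\Big(\frac{R^2}{2ds}-1\Big)=\frac{fc_*^2}{4d}\,s^{1/n}-\frac{fs}2\ge C_*\sqrt s .$$

Lemma 4.1 thus gives $u(x,t_1)=1$ whenever $|x_1|\le R$. As $\mathcal A^-(t_1)$ is empty, (5) and (7) yield

$$\lambda(t_1)+m=\big(1+\lambda(t_1)\big)\frac{|\mathcal A^+(t_1)|}{|\Omega|}\ge\big(1+\lambda(t_1)\big)R\ge s^{1/n}$$

for small $s$. The theorem follows with $C_0=1/c_0$. □

**Remark 5.1** In Case 1, Bernstein's inequality also gives $\|u_0-m\|_\infty\le2e^{-t_*/(2\varepsilon^2)}$. The example is then a small perturbation of a uniform mixture, and the singularity occurs when the first pure phase appears. A simulation starting from a nearly uniform mixture is shown in [1, Section 5.3.2].

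### 5.2 A lower bound for time discretizations

The examples limit the accuracy of the discrete multiplier, however it is computed.

**Corollary 5.1** *Let $\lambda$ be a multiplier from Theorem 2.2, and let $T>t_*$, $1\le p\le\infty$ and $k\in\mathbb N_0$. Let $\tau=t_*/(j+\frac12)$ with $j\in\mathbb N$ large. If $\lambda_\tau$ is a polynomial of degree at most $k$ on each interval $(i\tau,(i+1)\tau)$, then*

$$\|\lambda-\lambda_\tau\|_{L^p(0,T)}\ge c(k,p)\,\tau^{\frac1p+C_0\min(t_*,\varepsilon)} .$$

*Proof:* The time $t_*$ is the midpoint of a grid interval. On its first half $\lambda+m=0$, so the norm of the polynomial $\lambda_\tau+m$ there is bounded by the error. By scaling and the equivalence of norms on polynomials, its norm on the last quarter is at most $C(k,p)$ times the error. On that quarter $\lambda+m\ge(\tau/4)^{C_0\min(t_*,\varepsilon)}$. The triangle inequality gives the claim. □

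With $k=0$ this applies to the implicit and the semi-implicit Euler scheme of [1], on any spatial mesh.

### 5.3 Conclusions

On a cube, the regularity $\lambda\in L^2(0,T)$ improves to Hölder continuity at all positive times. It cannot be improved to Hölder continuity with an exponent independent of $\varepsilon$ or of $t$. We have determined the order of the best exponent for small $t\le\varepsilon^{3/2}$, and also whenever $\min(t,\varepsilon)$ is small and $|\lambda|\le1-\sigma$ on $[t/2,t]$ for a fixed $\sigma\in(0,1-|m|]$.

Three questions remain open. For unrestricted solutions at a fixed time, our bounds leave the gap between $\varepsilon^{3/2}$ and $\varepsilon$. The examples of Case 1 have energy of order $1/\varepsilon$, so they do not decide what happens for data with bounded energy. Finally, the frequency estimate uses reflection at flat faces, and we have not treated curved domains.
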